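\documentclass[letterpaper, 10 pt, conference]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\one{\mathbf{1}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}

\title{\LARGE \bf The law of large numbers for ghost sampling: a direct approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rare frequency violations in a power system can be studied by sampling the disturbances that cause them. The \textit{ghost sampler} of Moriarty, Vogrinc and Zocca is a Metropolis-Hastings algorithm built for this task, and it is justified by a strong law of large numbers. Existing proofs of that law rest on the theory of Harris chains or on Birkhoff's ergodic theorem.

We give a short proof that invokes neither. A sum of squares shows that the probability of failure is the same from every starting point, and one inequality for running maxima shows that it is zero. The proof covers every integrable function and every initial state for which the law is true. Its tools are the Markov property and elementary integration.
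\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

The disturbances that endanger a power system are rare, so direct simulation spends most of its effort inside the safe region $K$. Moriarty, Vogrinc and Zocca~\cite{MVZ18} addressed this with a Metropolis-Hastings (MH) chain whose proposals pass through $K$ and land outside it. Their main theorem~\cite[Theorem~4]{MVZ18} is a strong law of large numbers (LLN): averages along the chain converge almost surely to expectations conditional on a violation. They verify irreducibility and then quote two substantial results, namely that irreducible MH chains are Harris recurrent~\cite[Corollary~2]{Tie94} and that positive Harris chains obey the LLN~\cite[Theorem~17.1.7]{MT09}.

Shorter routes to such laws are known, and they go through Birkhoff's theorem. Asmussen and Glynn~\cite{AG11} use it to give a brief proof of Harris recurrence. It also underlies the treatment in~\cite[Chapter~5]{DMPS18}, and the connection between the LLN and bounded harmonic functions is developed further in~\cite{DDEO22}. Recently Forr\'e~\cite{For26} dispensed with recurrence by proving convergence in total variation and then applying Birkhoff's theorem. He remarks that, under his hypotheses, he knows no route avoiding both that theorem and a convergence rate~\cite[Remark~117]{For26}. Written out in full, a proof along these lines must establish the ergodic theorem, prove a zero-one law to identify the limit, and pass from almost every initial state to every initial state.

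Our aim is to do without these three stages. We consider a single event, that a partial sum with negative drift is unbounded above. Before knowing anything about convergence, we show that its probability $c$ does not depend on the initial state. This makes the event independent of $X_0$, which is all that is needed to get $c=0$ from the recursion for running maxima. No zero-one law, invariant $\sigma$-field, martingale, regeneration or convergence of distributions appears.

The two calculations we use have classical sources. The recursion is the one in Garsia's proof of the maximal ergodic lemma~\cite{Gar65}, and it is applied on the event of unbounded sums in the proof of Birkhoff's theorem in~\cite[Section~4.1]{KH95}. See also~\cite{Cur21} for the reduction to bounded sums in the independent case. The sum of squares is the usual Dirichlet form of a reversible chain, and the removal of the null set for a harmonic function of an MH chain follows Tierney~\cite{Tie94}. Our contribution is to join the two directly, so that the theory normally placed between them drops out. Both are carried out in full, and no cited result is used in any proof.

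\section{MODEL DESCRIPTION}
\label{sec:model}

We adopt the setting of~\cite{MVZ18}, writing $d$ for the dimension. All functions are real-valued and Borel measurable. Let $\pi$ be a probability density on $\RR^d$ and let $K$ be a closed set with $\pi(K^c)>0$. The target density and the set of possible violating states are
\[
 \rho:=\frac{\pi\one_{K^c}}{\pi(K^c)},\qquad V:=\{x:\rho(x)>0\}\subseteq K^c .
\]

For $x\in K^c$, a unit vector $\varphi$ and $r\geq0$, put
\[
 l_x^\varphi(r):=\int_0^r\one_{K^c}(x+t\varphi)\,dt .
\]
We assume that $K$ is \emph{ray-bounded}: for each $x\in K^c$, the map $x+r\varphi\mapsto x+l_x^\varphi(r)\varphi$ sends $K^c$ onto $\RR^d$. This map preserves rays from $x$, so $l_x^\varphi(r)\uparrow\infty$ as $r\uparrow\infty$.

Let $q$ be a symmetric, strictly positive probability density on $\RR^d$. The \emph{ghost density} is
\[
 q_K(x,x+r\varphi):=q\big(l_x^\varphi(r)\varphi\big)\Big(\frac{l_x^\varphi(r)}{r}\Big)^{d-1}\one_{K^c}(x+r\varphi),
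\]
with the ratio read as $1$ at $r=0$. From the state $x$, the ghost sampler draws $y$ from $q_K(x,\cdot)$ and moves there with probability
\[
 \alpha(x,y):=\min\Big(1,\frac{\rho(y)q_K(y,x)}{\rho(x)q_K(x,y)}\Big),
\]
read as $1$ when the denominator vanishes. Otherwise it stays at $x$. We write $X=(X_0,X_1,\dots)$ for the resulting path and $X'=(X_1,X_2,\dots)$ for its shift. The subscripts in $\PP_x$ and $\PP_\rho$ indicate that $X_0=x$ and that $X_0$ has density $\rho$, respectively.

The argument consists of two steps:
\begin{enumerate}
\item an event unaffected by the shift has the same probability from all states of $V$;
\item for the event that sums with negative drift are unbounded above, this probability is zero.
\end{enumerate}
Section~\ref{sec:prop} states the results, whose proofs are in the Appendix. Section~\ref{sec:cs} treats initial states outside $V$.

\section{Ghost sampler properties}
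\label{sec:prop}

\subsection{Accepted moves}

The geometry of $K$ enters only through the following fact, which also shows that the sampler is well defined.

\begin{lem}\label{lem:density}
For each $x\in K^c$, the function $q_K(x,\cdot)$ is a strictly positive probability density on $K^c$.
\end{lem}

A chain in $V$ therefore rejects every proposal outside $V$, and we take $V$ as the state space. For $x,y\in V$ define the flow
\begin{align*}
 J(x,y)&:=\rho(x)q_K(x,y)\alpha(x,y)\\
 &\phantom{:}=\min\big(\rho(x)q_K(x,y),\,\rho(y)q_K(y,x)\big).
\end{align*}
It is symmetric and strictly positive, and its integral over $V\times V$ is at most $1$. Rejected proposals leave the state unchanged, so for bounded $h$ and every $x\in V$,
\begin{equation}\label{eq:flow}
 \rho(x)\big(h(x)-\EE_xh(X_1)\big)=\int_V J(x,y)\big(h(x)-h(y)\big)dy .
\end{equation}
The integrand is antisymmetric in $(x,y)$, so integrating over $x$ gives $\EE_\rho h(X_0)=\EE_\rho h(X_1)$. By the Markov property,
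\begin{equation}\label{eq:stat}
 X\text{ and }X'\text{ have the same law under }\PP_\rho .
\end{equation}

\subsection{Sample averages}

Call a measurable set $E$ of paths \emph{invariant} if $\one_E(X)=\one_E(X')$ for every path $X$ in $V$. Step 1) is the next lemma.

\begin{lem}\label{lem:const}
If $E$ is invariant, then $\PP_x(E)$ takes the same value at every $x\in V$.
\end{lem}

Step 2) gives the main theorem of~\cite{MVZ18}.

\begin{thm}\label{thm:LLN}
Suppose that $K$ is closed and ray-bounded and that $q$ is strictly positive. For every $x\in V$ and every $\rho$-integrable $f$, in particular every $\pi$-integrable $f$, the ghost sampler satisfies
\[
 \frac1n\sum_{i=1}^nf(X_i)\longrightarrow\frac{1}{\pi(K^c)}\int_{K^c}f(y)\pi(y)\,dy\qquad\PP_x\text{-a.s.}
\]
\end{thm}

Integrating over $x$ gives the same conclusion for any initial distribution on $V$.

\section{Case study: the initial state}
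\label{sec:cs}

The statement in~\cite{MVZ18} does not specify where the chain starts. In the examples there $\pi$ is positive everywhere, so $V=K^c$ and Theorem~\ref{thm:LLN} applies to every state. The authors' later work~\cite[Theorem~3.1]{MVZ19} explicitly requires a start of positive target density. For completeness we settle the remaining case.

Let $x\in K^c\setminus V$ and $\tau:=\inf\{k:X_k\in V\}$. Applying the Markov property and Theorem~\ref{thm:LLN} on each event $\{\tau=k\}$ shows that the averages have the correct limit almost surely on $\{\tau<\infty\}$. On $\{\tau=\infty\}$ the averages of $\one_V$ are all $0$, although its target mean is $1$. Hence the LLN holds from $x$ for all integrable $f$ if and only if $\PP_x(\tau<\infty)=1$.

This condition can fail. Take $d=3$, $K=\emptyset$, $q$ standard Gaussian and $\pi$ uniform on the unit ball. Up to time $\tau$ every proposal is accepted, so the chain is a Gaussian random walk. Bounding the density of that walk on the ball gives, for $|x|>1$,
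\[
 \PP_x(\tau<\infty)\leq\sum_{k\geq1}k^{-3/2}e^{-(|x|-1)^2/(2k)},
\]
which tends to $0$ as $|x|\to\infty$. Some restriction on the start is thus necessary, and we have covered every start from which the law is true.

\section{CONCLUSIONS}

The LLN for the ghost sampler follows from the flow identity~\eqref{eq:flow} and one inequality between running maxima. Symmetry of the proposal is never used, so the proof applies unchanged to any MH chain with a strictly positive proposal density.

The second step uses only~\eqref{eq:stat} and the conclusion of Lemma~\ref{lem:const}. Both hold for any chain that converges in total variation to a stationary law $\rho$ from every state, since $h(x)=\PP_x(E)$ then satisfies $h(x)=\EE_xh(X_n)\to\EE_\rho h(X_0)$. The same few lines can therefore replace the appeal to Birkhoff's theorem for the almost sure convergence in~\cite{For26}.

\section*{APPENDIX}

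{\em Proof of Lemma~\ref{lem:density}:}
Since $K^c$ is open, $l_x^\varphi(r)>0$ for $r>0$, which gives positivity. The function $l_x^\varphi$ is Lipschitz and nondecreasing, with range $[0,\infty)$. Polar coordinates and the substitution $s=l_x^\varphi(r)$, $ds=\one_{K^c}(x+r\varphi)\,dr$, therefore yield
\[
 \int q_K(x,y)\,dy=\int_{\mathbb{S}^{d-1}}\int_0^\infty q(s\varphi)s^{d-1}ds\,d\varphi=1.\quad\Box
\]

\medskip
{\em Proof of Lemma~\ref{lem:const}:}
Put $h(x):=\PP_x(E)$. Invariance and the Markov property give $h(x)=\EE_xh(X_1)$, so by~\eqref{eq:flow},
\begin{equation}\label{eq:harm}
 \int_VJ(x,y)\big(h(x)-h(y)\big)dy=0\quad\text{for every }x\in V.
\end{equation}
Multiply by $h(x)$, integrate over $x$, and add the same equation with $x$ and $y$ exchanged. As $J$ is symmetric, the result is
\[
 \int_V\int_VJ(x,y)\big(h(x)-h(y)\big)^2dy\,dx=0 .
\]
Since $J>0$, the function $h$ equals a constant $c$ almost everywhere on $V$. Now~\eqref{eq:harm} reads $(h(x)-c)\int_VJ(x,y)\,dy=0$, so $h(x)=c$ for every $x\in V$. \hfill$\Box$

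\medskip
{\em Proof of Theorem~\ref{thm:LLN}:}
Let $m:=\int f\rho$, fix $\epsilon>0$ and put $g:=f-m-\epsilon$. Define
\[
 S_n:=\sum_{i=0}^{n-1}g(X_i),\qquad M_n:=\max(S_1,\dots,S_n),
\]
and let $S_n'$ and $M_n'$ be the same quantities for the path $X'$. Since $S_{n+1}=g(X_0)+S_n'$, the event $E:=\{\sup_nS_n=\infty\}$ is invariant, and
\begin{equation}\label{eq:max}
 M_n\leq M_{n+1}=g(X_0)+(M_n')^+ ,
\end{equation}
where $a^\pm:=\max(\pm a,0)$. By Lemma~\ref{lem:const}, $\PP_x(E)$ is a constant $c$ on $V$, so
\[
 \EE_\rho[g(X_0)\one_E]=\int_V g(x)\,\PP_x(E)\,\rho(x)\,dx=-\epsilon c .
\]
All terms in~\eqref{eq:max} are $\PP_\rho$-integrable. By~\eqref{eq:stat} and invariance, $(M_n')^+\one_E$ has the same mean as $M_n^+\one_E$. Integrating~\eqref{eq:max} over $E$ thus gives
\[
 \epsilon c\leq\EE_\rho\big[(M_n^+-M_n)\one_E\big]=\EE_\rho\big[M_n^-\one_E\big].
\]
On $E$ we have $M_n^-=0$ for all large $n$, and $M_n^-\leq|g(X_0)|$ because $M_n\geq S_1$. Dominated convergence gives $c=0$.

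Hence, for every $x\in V$, the sums $\sum_{i=1}^ng(X_i)=S_{n+1}-g(X_0)$ are $\PP_x$-almost surely bounded above, and so
\[
 \limsup_{n\to\infty}\frac1n\sum_{i=1}^nf(X_i)\leq m+\epsilon\qquad\PP_x\text{-a.s.}
\]
Let $\epsilon\downarrow0$ along a sequence, and apply the same bound to $-f$. \hfill$\Box$

\end{document}
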